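# An asymptotically minimax weighted $L_2$-norm test for several high-dimensional normal means with unequal covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the equality of the means of a fixed number of normal populations with comparable sample sizes and unknown, unequal covariance matrices. Signals are measured by the Mahalanobis distance, or by a ridge version that approaches a weighted $L_2$-norm as the ridge grows. The effective dimension is assumed to diverge while staying below a fixed fraction, less than one, of each sample size. With a ridge, the actual dimension may be much larger. For every such sequence of covariance matrices, we find the exact limiting maximin power over all tests when each matrix is known up to a bounded perturbation of rank one. A single weighted $L_2$-norm test attains this bound for all these sequences, with no knowledge of the covariance matrices. Its weight comes from a leverage correction of each sample covariance matrix. For the Mahalanobis distance, we also obtain the exact minimax power over all covariance matrices.

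## 1. Introduction

Let $x_{i1},\dots,x_{in_i}$ be $p$-dimensional observations from a population with mean $\mu_i$ and covariance matrix $\Sigma_i$, for $i=1,\dots,k$. The multi-sample Behrens–Fisher problem is to test
$$\mathrm H_0:\mu_1=\cdots=\mu_k\qquad\text{against}\qquad \mathrm H_1:\text{not }\mathrm H_0 \tag{1.1}$$
when the $\Sigma_i$ are unknown and unequal.

Bai and Saranadasa (1996) showed that inverting a sample covariance matrix costs power when $p$ is comparable to the sample size. They used the Euclidean norm instead. Chen and Qin (2010) and Hu et al. (2017) extended this approach to unequal covariance matrices. Following Jiang et al. (2022), Li, Niu, Hong and Bai (2024) introduced a fixed weight $W=B+\alpha\alpha^\top$, with $B$ diagonal. They showed that it improves power against weakly dense signals, and raised the question of other choices of weight.

A good weight ought to depend on the covariance matrices. James (1954) and Johansen (1980) plug in the sample covariance matrices, with calibrations derived for fixed $p$. The exact tests of Bennett (1951) and Anderson (1963) require $(k-1)p<\min_i n_i$. For a common covariance matrix, ridge and shrinkage weights were studied by Chen et al. (2011), Li, Aue, Paul, Peng and Wang (2020), and Li, Aue and Paul (2020). Their optimality results are within specified families of statistics. Wang (2026) proposed a covariance-weighted test for two heteroscedastic samples.

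Optimality among all tests is understood for known covariance (Ingster and Suslina, 2003), and locally for Hotelling's test in fixed dimension (Giri and Kiefer, 1964). The recent preprint arXiv:2612.45183 gives maximin power for two samples whose covariance matrices are scalar apart from a shared spike. We know of no sharp power bound for (1.1) in high dimension with general unknown $\Sigma_i$.

This paper gives such a bound, and a weight that attains it. Fix a known matrix $\Lambda\succeq0$ and measure the signal by
$$\Delta=\min_{m\in\mathbb R^p}\sum_{i=1}^k(\mu_i-m)^\top(\Sigma_i/n_i+\Lambda)^{-1}(\mu_i-m). \tag{1.2}$$
For $\Lambda=0$ this is the Mahalanobis noncentrality. For $\Lambda=\lambda W^{-1}$ and $\lambda\to\infty$, the quantity $k\lambda\Delta$ tends to $\sum_{i<l}(\mu_i-\mu_l)^\top W(\mu_i-\mu_l)$, the distance of Li et al. (2024).

We assume normality, fixed $k$, comparable sample sizes, and a diverging effective dimension that stays below a fixed fraction of each sample size. Under these conditions we prove the following.

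1. A leverage-corrected weight gives asymptotic power $\Phi(-z_\vartheta+\Delta/\sqrt{2V})$ at level $\vartheta$. Here $V$ is an explicit function of the covariance matrices and sample sizes.
2. No test can guarantee more, even if it is told each $\Sigma_i$ up to a bounded perturbation of rank one. Thus ignorance of one direction per population costs as much as ignorance of the whole covariance structure.
3. For $\Lambda=0$ and $n_1\le\cdots\le n_k$, the supremum of $V$ over all covariance matrices is $\sum_{i<k}p/\{1-p/(n_i-1)\}$. This determines the global minimax power.

Several ingredients have precedents. Leverage corrections appear in Horn et al. (1975), and corrections of inversion bias in Dereziński et al. (2021). Lemma A2 is in the spirit of the deterministic equivalents of Couillet et al. (2011). Our least favorable prior adapts the construction that Kiefer and Schwartz (1965) used to prove admissibility of Hotelling's test. We couple the $k$ populations through one latent vector and tune the prior so that it concentrates on the boundary of the alternative.

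We write $\|\cdot\|$ for the Euclidean or spectral norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The vector of ones is $\mathbf 1$, and $z_\vartheta=\Phi^{-1}(1-\vartheta)$. Put $n=\sum_i n_i$ and $f_i=n_i-1$. All limits are as $n\to\infty$, and $p,\Lambda,\mu_i,\Sigma_i$ may depend on $n$. The constants $c,C>0$ do not.

Section 2 presents the test and the main results. Section 3 compares it with existing tests, and Section 4 concludes. Proofs are in Appendix A.

## 2. Methodology and main results

### 2.1. Test statistic and its asymptotic distribution

Let $L$ be a $(k-1)\times k$ matrix with orthonormal rows and $L\mathbf 1=0$. Write $L\otimes I_p=(H_1,\dots,H_k)$. Let $\bar x_i$ and $S_i$ be the sample means and unbiased sample covariance matrices. Define
$$\delta=\sum_iH_i\mu_i,\qquad y=\sum_iH_i\bar x_i,\qquad C_0=\sum_iH_i\Lambda H_i^\top,$$
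$$C_i=\frac{H_i\Sigma_iH_i^\top}{n_i},\qquad \hat C_i=\frac{H_iS_iH_i^\top}{n_i},\qquad \Omega=\Big(C_0+\sum_{i=1}^kC_i\Big)^{-1}.$$
Then $\mathrm H_0$ states that $\delta=0$, and generalized least squares gives $\Delta=\delta^\top\Omega\delta$.

The plug-in estimator of $\Omega$ is biased, and in general no single scalar removes the bias. We therefore give each population its own factor. For $u\in(0,\infty)^k$, let
$$\hat\Omega(u)=\Big(C_0+\sum_iu_i\hat C_i\Big)^{-1},\qquad \hat a_i(u)=u_i\operatorname{tr}\{\hat\Omega(u)\hat C_i\}.$$
The ratio $\hat a_i(u)/f_i$ is the average leverage of sample $i$. Let $\hat u$ be any measurably chosen solution of
$$u_i\{1-\hat a_i(u)/f_i\}=1,\qquad i=1,\dots,k. \tag{2.1}$$
Put $\hat\Omega=\hat\Omega(\hat u)$, $\hat a_i=\hat a_i(\hat u)$ and $\hat G_{il}=\hat u_i\hat u_l\operatorname{tr}(\hat\Omega\hat C_i\hat\Omega\hat C_l)$. The statistic and its variance estimator are
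$$T=y^\top\hat\Omega y-\sum_i\hat a_i,\qquad \hat V=\sum_{i,l}\hat u_i\hat u_l\hat G_{il}-\sum_i\frac{\hat u_i^2\hat a_i^2}{f_i}. \tag{2.2}$$
Since $\hat C_i$ has rank at most $f_i$, we have $\hat V\ge0$. We reject $\mathrm H_0$ when $T\ge z_\vartheta\sqrt{2\hat V}$. If (2.1) has no solution, we do not reject.

**Remark 2.1.** In the variables $v_i=1/u_i$, (2.1) is the stationarity condition for
$$\log\det\Big(C_0+\sum_i\hat C_i/v_i\Big)+\sum_if_i(\log v_i-v_i).$$
This function is concave. To see this, factor $\hat C_i=Y_iY_i^\top$, where $Y_i$ has $f_i$ columns, and put $Y=(Y_1,\dots,Y_k)$. For $C_0\succ0$ the function equals $\log\det\{\operatorname{diag}(v_iI_{f_i})+Y^\top C_0^{-1}Y\}-\sum_if_iv_i$ plus a constant. The singular case follows by a limit. So $\hat u$ is found by a concave maximization in $k$ variables.

The population quantities that govern the test are
$$a_i=\operatorname{tr}(\Omega C_i),\qquad G_{il}=\operatorname{tr}(\Omega C_i\Omega C_l),\qquad D=\operatorname{diag}(f_1,\dots,f_k),$$
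$$\sigma^2=\mathbf 1^\top G\mathbf 1,\qquad V=\mathbf 1^\top(I_k-GD^{-1})^{-1}G\mathbf 1. \tag{2.3}$$
We impose the following conditions, with $\epsilon\in(0,1)$ fixed.

**Assumption A:** The $x_{ij}\sim N_p(\mu_i,\Sigma_i)$ are independent, and $\Sigma_i\succ0$.

**Assumption B:** $k$ is fixed and $n_i\ge\epsilon n$ for all $i$.

**Assumption C:** $r_i:=\operatorname{tr}\{\Sigma_i(\Sigma_i+n_i\Lambda)^{-1}\}\le(1-\epsilon)f_i$ for all $i$.

**Assumption D:** $\sigma\to\infty$.

**Remark 2.2.** If $\Lambda=0$, then $r_i=p$ and $\sigma^2=(k-1)p$. Assumptions C and D then say that $p\to\infty$ and $p\le(1-\epsilon)\min_if_i$. They place no restriction on the $\Sigma_i$.

If $\Lambda=\lambda W^{-1}$ and the eigenvalues of $W\Sigma_i$ are bounded away from zero and infinity, then $r_i\asymp p/(1+n\lambda)$ and $\sigma^2\asymp p/(1+n\lambda)^2$. A suitable $\lambda$ exists whenever $p\to\infty$ and $p=o(n^2)$. Decaying spectra allow larger $p$.

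Finally, suppose that $\sigma$ is bounded and that the usual condition for a normal limit, $\operatorname{tr}\{(\Omega\sum_{i\ge1}C_i)^4\}=o(\sigma^4)$, holds. Then $\Delta=\{1+o(1)\}\delta^\top C_0^{-1}\delta$. The covariance matrices drop out of the distance, which is the fixed-weight setting of Li et al. (2024).

**Theorem 2.1.** *Under Assumptions A–D, for arbitrary means, (2.1) has a solution with probability tending to one. Moreover, $\hat V=V+O_P(1)$ and*
$$T=\Delta+\sqrt{2V}\,\zeta_n+O_P\big(1+\Delta^{1/2}+n^{-1/2}\Delta\big),\qquad \zeta_n\xrightarrow{d}N(0,1).$$
*In particular, $T/\sqrt{2\hat V}\xrightarrow{d}N(0,1)$ under $\mathrm H_0$, and in general*
$$\mathrm P\big(T\ge z_\vartheta\sqrt{2\hat V}\big)-\Phi\Big(-z_\vartheta+\frac{\Delta}{\sqrt{2V}}\Big)\to0. \tag{2.4}$$

### 2.2. Power and optimality of the proposed test

Given $\Sigma=(\Sigma_1,\dots,\Sigma_k)$, define the neighborhood
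$$\mathcal N(\Sigma)=\Big\{\Sigma':\ \operatorname{rank}(\Sigma_i-\Sigma_i')\le1\ \text{ and }\ \tfrac\epsilon2\Sigma_i\preceq\Sigma_i'\preceq\Sigma_i\ \text{ for all }i\Big\}.$$
Write $\Delta(\mu,\Sigma')$ for (1.2) evaluated at $\Sigma'$. The following is our main result.

**Theorem 2.2.** *Let $\Sigma$ be any sequence satisfying Assumptions A–D. Fix $h>0$ and $\vartheta\in(0,1)$. Let $\phi_n$ be any tests, possibly depending on $\Sigma$, such that*
$$\limsup_n\ \sup_{\Sigma'\in\mathcal N(\Sigma),\ \mu\in\mathrm H_0}\mathbb E_{\mu,\Sigma'}\phi_n\le\vartheta .$$
*Then*
$$\limsup_n\ \inf_{\Sigma'\in\mathcal N(\Sigma),\ \Delta(\mu,\Sigma')\ge h\sqrt{2V}}\mathbb E_{\mu,\Sigma'}\phi_n\le\Phi(-z_\vartheta+h). \tag{2.5}$$
*The test (2.2), which does not depend on $\Sigma$ or $h$, satisfies the size condition and attains (2.5) as a limit.*

Maximizing $V$ over the covariance matrices solves the global problem.

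**Corollary 2.1.** *Let $\Lambda=0$ and $n_1\le\cdots\le n_k$. Suppose that Assumptions A and B hold, $p\to\infty$ and $p\le(1-\epsilon)f_1$. Then*
$$\sup_\Sigma V=V^*:=\sum_{i=1}^{k-1}\frac{p}{1-p/f_i}.$$
*Among tests of asymptotic level $\vartheta$ uniformly over all positive definite covariance matrices, the best limiting worst-case power against $\Delta\ge h\sqrt{2V^*}$ is $\Phi(-z_\vartheta+h)$. The test (2.2) attains it.*

The rank-one term that Li et al. (2024) use for weakly dense signals can be added without losing optimality. This is a form of power enhancement (Fan et al., 2015). Choose a deterministic $v\ne0$, such as $v=H_1\mathbf 1_p$, and positive numbers $\gamma_n\to0$. Put
$$\hat\alpha=\frac{\gamma_n^{1/2}\hat V^{1/4}\,\hat\Omega v}{(v^\top\hat\Omega v)^{1/2}},\qquad T^+=y^\top(\hat\Omega+\hat\alpha\hat\alpha^\top)y-\sum_i\hat a_i.$$

**Corollary 2.2.** *Under Assumptions A–D, the test that rejects when $T^+\ge z_\vartheta\sqrt{2\hat V}$ has limiting size $\vartheta$ and attains (2.5). Its power tends to one whenever $\gamma_n(v^\top\Omega\delta)^2/(v^\top\Omega v)\to\infty$.*

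For $\delta$ proportional to $v$, the last condition is $\gamma_n\Delta\to\infty$, and $\gamma_n$ may decrease arbitrarily slowly.

## 3. Comparison with existing tests

The comparisons in this section are analytic and use Assumptions A–D.

**Known covariance matrices.** The test based on $y^\top\Omega y$ has power (2.4) with $\sigma^2$ in place of $V$. By Lemma A1, $V/\sigma^2-1\asymp\sigma^2/n$. Its power can therefore be matched uniformly on $\mathcal N(\Sigma)$ if and only if $\sigma^2=o(n)$.

**Welch's degrees of freedom.** Take $k=2$, $\Lambda=0$ and proportional covariance matrices, so that $C_i=\omega_i(C_1+C_2)$. Then $G=p\,\omega\omega^\top$ and
$$V=\frac{p}{1-p/\nu},\qquad \frac1\nu=\frac{\omega_1^2}{f_1}+\frac{\omega_2^2}{f_2}.$$
The approximate degrees of freedom of Welch (1947) thus appear in an exact efficiency bound.

**The James–Johansen statistic.** This is $y^\top\hat\Omega(\mathbf 1)y$ with $\Lambda=0$. Take $k=2$, $\Sigma_1=\operatorname{diag}(\eta,1,\dots,1)$ and $\Sigma_2=\operatorname{diag}(1,\eta,\dots,\eta)$, with the signal in the first coordinate. As $\eta\to0$, the statistic becomes a squared $t$-statistic with noncentrality $\Delta$, plus an independent central Hotelling statistic. The latter has asymptotic variance $2p/(1-p/f_1)^3$, whereas $2V\sim2p/(1-p/f_1)$. Even with exact critical values, this statistic needs $\Delta$ larger by the factor $(1-p/f_1)^{-1}$.

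**The Bennett–Anderson test.** This is Hotelling's test in dimension $(k-1)p$ with $f_1$ degrees of freedom. Its power is (2.4) with $V$ replaced by $(k-1)p/\{1-(k-1)p/f_1\}$. Table 1 compares the variance factors.

*Table 1. Variance factor divided by $(k-1)p$, for $k=3$, $\Lambda=0$ and $f_i=f$. Smaller values mean more power.*

| $p/f$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| Proposed, equal covariances | 1.15 | 1.36 | 1.67 | 2.14 |
| Proposed, worst case | 1.25 | 1.67 | 2.50 | 5.00 |
| Bennett–Anderson | 1.67 | 5.00 | undefined | undefined |

## 4. Conclusions and discussions

Under Assumptions A–D, the leverage-corrected weight is asymptotically minimax among all tests, near every configuration of covariance matrices. The proofs of Theorems 2.1 and 2.2 use only that $(H_1,\dots,H_k)$ has full row rank. They therefore cover general linear hypotheses and the one-sample problem. In particular, for Mahalanobis alternatives, the loss factor $\sqrt{1-p/n}$ that Bai and Saranadasa found for Hotelling's test is unavoidable even when the covariance matrix is known up to rank one.

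The lower bound applies to any larger model that contains the normal one. We have proved validity of the test only under normality. Its extension to the factor model of Li et al. (2024), to growing $k$, and to $r_i\ge f_i$ is not treated here.

## Appendix A. Proofs of main results

### A.1. Preliminary lemmas

Put $A_i=\Omega^{1/2}C_i\Omega^{1/2}$ for $0\le i\le k$, and $\hat A_i=\Omega^{1/2}\hat C_i\Omega^{1/2}$ for $i\ge1$. With $A=\sum_{i\ge1}A_i$,
$$A_0+A=I,\qquad a_i=\operatorname{tr}A_i,\qquad G_{il}=\operatorname{tr}(A_iA_l),\qquad \|A_i\|_F\le\|A\|_F=\sigma\quad(i\ge1).$$

**Lemma A1.** *Under Assumptions B and C, we have $a_i\le r_i$, $\sigma^2\le n$, $\|(I-GD^{-1})^{-1}\|\le C$ and*
$$\sigma^4/n\le V-\sigma^2\le C\sigma^4/n.$$
*Replacing $\Sigma$ by any $\Sigma'\in\mathcal N(\Sigma)$ does not increase $r_i$, and changes $a_i$, $G_{il}$ and $V$ by at most $C$.*

**Proof.** Let $M_i=\Sigma_i/n_i+\Lambda$. Since $\Omega^{-1}\succeq H_iM_iH_i^\top$,
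$$H_i^\top\Omega H_i\preceq M_i^{-1}. \tag{A.1}$$
Hence $a_i\le r_i$ and $\sigma^2\le\operatorname{tr}A\le n$.

The matrix $GD^{-1}$ has nonnegative entries and column sums $\operatorname{tr}(AA_l)/f_l\le1-\epsilon$. Its Neumann series bounds the inverse. The series also shows that $V-\sigma^2$ lies between $b$ and $b/\epsilon$, where $b=\sum_i(G\mathbf 1)_i^2/f_i$. Moreover, $\sigma^4/n\le b\le\sigma^4/\min_if_i$.

Next, $r_i=p-\operatorname{tr}(\Lambda M_i^{-1})$ is nondecreasing in $\Sigma_i$. The matrices $\Omega^{1/2}(C_i'-C_i)\Omega^{1/2}$ and $\Omega^{-1/2}\Omega'\Omega^{-1/2}-I$ have rank at most $k$ and norm at most $2/\epsilon$. This gives the claims for $a_i$ and $G$. The claim for $V$ follows from
$$V'-V=\mathbf 1^\top(I-G'D^{-1})^{-1}(G'-G)(I-D^{-1}G)^{-1}\mathbf 1.\qquad\square$$

We use Gaussian concentration for Lipschitz functions and three other standard facts. Let $Z$ be a standard Gaussian matrix with $f$ columns, and let $\zeta$ be a standard Gaussian vector. For a matrix $M$ and a closed subset $\mathcal T$ of the unit sphere, the inequalities of Gordon (1985, 1988) give
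$$\mathbb E\|MZ\|\le\|M\|_F+\sqrt f\|M\|,\qquad \mathbb E\min_{v\in\mathcal T}\|Z^\top v\|\ge\sqrt{f-1}-\mathbb E\max_{v\in\mathcal T}\zeta^\top v. \tag{A.2}$$
For a Lipschitz vector field $U(Z)$, put $\mathcal D(U)=\langle Z,U\rangle-\operatorname{div}U$. The second-order Stein formula (Bellec and Zhang, 2021) gives
$$\mathbb E\,\mathcal D(U)^2\le\mathbb E\|U\|_F^2+\mathbb E\|\nabla U\|_{\mathrm{HS}}^2, \tag{A.3}$$
where HS denotes the Hilbert–Schmidt norm.

The next lemma is stated for general matrices because we also apply it with $k=1$.

**Lemma A2.** *Let $A_0,\dots,A_k\succeq0$ have sum $I$, with $\operatorname{tr}A_i\le f_i\asymp n$ for $i\ge1$. Let $\hat A_i=Y_iY_i^\top$ and $Y_i=f_i^{-1/2}A_i^{1/2}Z_i$, where the $Z_i$ are independent standard Gaussian matrices with $f_i$ columns. Suppose that $A_0+\sum_i\hat A_i\succeq c_0I$ with probability tending to one, for some $c_0>0$. Fix $K>1$. For $u\in[1,K]^k$ and $t$ near $0\in\mathbb R^k$, define*
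$$R=\Big(A_0+\sum_lt_lA_l+\sum_lu_l\hat A_l\Big)^{-1},\qquad q_i=u_i\Big\{1-\frac{u_i\operatorname{tr}(R\hat A_i)}{f_i}\Big\},$$
$$e_i(B)=u_i\operatorname{tr}(BR\hat A_i)-q_i\operatorname{tr}(BRA_i).$$
*For deterministic $B$, the function $e_i(B)$ and its first partial derivatives in $(u,t)$, evaluated at $t=0$, are $O_P(n^{-1/2}\|A_i^{1/2}B\|_F)$ uniformly in $u$.*

**Proof.** Put $b=n^{-1/2}\|A_i^{1/2}B\|_F$ and $U=f_i^{-1/2}A_i^{1/2}BRY_i$. Then $\operatorname{tr}(BR\hat A_i)=\langle Z_i,U\rangle$. The differential of $U$ with respect to $Z_i$ is
$$E\mapsto f_i^{-1}A_i^{1/2}BR\big\{A_i^{1/2}E(I-u_iY_i^\top RY_i)-u_iY_iE^\top A_i^{1/2}RY_i\big\}.$$
The maps $E\mapsto M_1EM_2$ and $E\mapsto M_1E^\top M_2$ have traces $\operatorname{tr}M_1\operatorname{tr}M_2$ and $\langle M_1,M_2\rangle$, respectively. Both have Hilbert–Schmidt norm $\|M_1\|_F\|M_2\|_F$. Taking the divergence in $Z_i$ gives
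$$e_i(B)=u_i\mathcal D(U)-u_i^2f_i^{-1}\langle A_i^{1/2}BRY_i,\ A_i^{1/2}RY_i\rangle. \tag{A.4}$$

Let $\mathcal E$ be the open set on which all $\|Y_l\|<3$ and $A_0+\sum_l\hat A_l\succ(c_0/2)I$. By (A.2) and concentration, $\mathrm P(\mathcal E)\to1$. The norms $\|Y_l\|$ and the least singular value of $(A_0^{1/2},Y_1,\dots,Y_k)$ are 1-Lipschitz in $(Z_1,\dots,Z_k)$. So there is a $C$-Lipschitz cutoff $\chi\in[0,1]$ that equals one on $\mathcal E$, and on whose support $\|Y_l\|\le4$ and $\|R\|\le4/c_0$ at $t=0$.

Let $U'$ be a partial derivative of $U$ in $(u,t)$, of order between $0$ and $k+1$, evaluated at $t=0$. It is a sum of boundedly many terms $\pm f_i^{-1/2}A_i^{1/2}B\Pi Y_i$. Here $\Pi$ is a product of boundedly many factors $R$, $A_l$ and $\hat A_l$. Thus $\|U'\|_F\le Cb$ on the support of $\chi$.

The differential of $U'$ in $Z_i$ is a sum of boundedly many maps $f_i^{-1}M_1EM_2$ and $f_i^{-1}M_1E^\top M_2$. In each, $\|M_1\|_F\le C\|A_i^{1/2}B\|_F$, while $M_2$ has bounded norm and $f_i$ columns. Hence $\|\nabla U'\|_{\mathrm{HS}}\le Cb$ on the support of $\chi$. Applying (A.3) to $\chi U'$, conditionally on the other $Z_l$, gives
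$$\mathbb E\{\mathcal D(U')^2 1_{\mathcal E}\}\le Cb^2.$$
By the Cauchy–Schwarz inequality, the last term of (A.4) and its derivatives of these orders are at most $Cb$ on $\mathcal E$.

The operator $\mathcal D$ commutes with differentiation in $(u,t)$. Uniformity in $u$ now follows from the elementary bound
$$\sup_{[1,K]^k}|\varphi|\le C\sum_{\gamma\in\{0,1\}^k}\int_{[1,K]^k}|\partial^\gamma\varphi|.\qquad\square$$

If $\|B\|\le1$, the bound in Lemma A2 is $O_P(1)$. Summing the definition of $e_i(B)$ over $i$ also gives the exact identity
$$\operatorname{tr}B=\operatorname{tr}\Big[BR\Big\{A_0+\sum_l(t_l+q_l)A_l\Big\}\Big]+\sum_le_l(B). \tag{A.5}$$

**Lemma A3.** *Under Assumptions A–C, there is $c_0>0$ such that the following hold with probability tending to one. First, $A_0+\sum_i\hat A_i\succeq c_0I$. Second, (2.1) has a solution, and every solution lies in $[1,K]^k$ with $K=2/\epsilon$.*

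**Proof.** Fix $i$. Let $P$ and $\hat P$ be $\Sigma_i/n_i$ and $S_i/n_i$, each multiplied on both sides by $M_i^{-1/2}$. Then $0\preceq P\preceq I$ and $\operatorname{tr}P=r_i$. We may write $\hat P=f_i^{-1}P^{1/2}ZZ^\top P^{1/2}$. The set
$$\mathcal T=\{P^{1/2}x/\|P^{1/2}x\|:\ \|x\|=1,\ x^\top Px\ge1-\epsilon/2\},$$
if nonempty, satisfies
$$\mathbb E\max_{v\in\mathcal T}\zeta^\top v\le\{r_i/(1-\epsilon/2)\}^{1/2}\le\{(1-\epsilon/2)f_i\}^{1/2}.$$
By (A.2) and concentration, with probability tending to one, $x^\top\hat Px\ge c$ for all these $x$. Every other unit vector has $x^\top(I-P)x\ge\epsilon/2$. Hence $I-P+\hat P\succeq c_0I$, that is, $S_i/n_i+\Lambda\succeq c_0M_i$. Multiplying by $H_i$ and $H_i^\top$ and summing over $i$ proves the first claim.

Define $\hat r(s)=s\operatorname{tr}\{\hat P(I-P+s\hat P)^{-1}\}$. Simultaneous diagonalization gives
$$\hat r(s)=\sum_{j=1}^{f_i}\frac{s\gamma_j}{1-\gamma_j+s\gamma_j},\qquad\gamma_j\in[0,1].$$
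So both $\hat r(s)$ and $q(s)=s\{1-\hat r(s)/f_i\}$ are nondecreasing.

Apply Lemma A2 to the pair $(I-P,P)$ at $u=K$, and use (A.5) with $B=P$. With $R=(I-P+K\hat P)^{-1}$ and $q=q(K)$, we get
$$\hat r(K)=q\operatorname{tr}(RP)+O_P(1),\qquad r_i=q\operatorname{tr}(RP)+(1-q)\operatorname{tr}\{RP(I-P)\}+O_P(1).$$
On the event $q\le1$, these imply $\hat r(K)\le r_i+O_P(1)$, and so $q\ge K\epsilon-o_P(1)=2-o_P(1)$. Therefore $\mathrm P\{q(K)>1\}\to1$.

The argument for (A.1) also gives $\hat a_i(u)\le\hat r(u_i)$. Suppose that $q(K)>1$ in every sample. Then (2.1) fails if some $u_i\ge K$, and it always fails if some $u_i<1$. Furthermore, the continuous map $u\mapsto(\{1-\hat a_i(u)/f_i\}^{-1})_i$ sends $[1,K]^k$ into itself. Brouwer's theorem gives a solution. $\square$

### A.2. Proof of Theorem 2.1

By Lemma A3, we may evaluate Lemma A2 at $(u,t)=(\hat u,0)$. There $q_i=1$ and $R=\hat R:=\Omega^{-1/2}\hat\Omega\Omega^{-1/2}$, with $\|\hat R\|=O_P(1)$. The matrix in braces in (A.5) equals $I$. So for deterministic $B$ with $\|B\|\le1$ and deterministic vectors $v,w$,
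$$\operatorname{tr}(B\hat R)=\operatorname{tr}B+O_P(1),\qquad v^\top\hat Rw=v^\top w+O_P(n^{-1/2}\|v\|\|w\|). \tag{A.6}$$
Together with $e_i(I)=O_P(1)$, this yields
$$\operatorname{tr}(\hat RA_i)=a_i+O_P(1),\qquad\hat a_i=a_i+O_P(1). \tag{A.7}$$

To find the variance, put
$$X_{ij}=\operatorname{tr}(A_i\hat RA_j\hat R),\qquad \Xi_{ij}=\hat u_i\operatorname{tr}(\hat A_i\hat RA_j\hat R).$$
These quantities and $\hat G_{ij}$ are $O_P(n)$. At $(\hat u,0)$ we have $\partial_{t_j}q_i=\hat u_i\Xi_{ij}/f_i$ and $1+\hat u_i\hat a_i/f_i=\hat u_i$. Differentiating $e_i(I)$ in $t_j$ gives
$$-\Xi_{ij}-\hat u_if_i^{-1}\Xi_{ij}\operatorname{tr}(\hat RA_i)+X_{ij}=O_P(1).$$
By (A.7),
$$X_{ij}=\hat u_i\Xi_{ij}+O_P(1). \tag{A.8}$$

Next, $u_j\partial_{u_j}\hat a_i(u)$ equals $d_{ij}:=1_{i=j}\hat a_i-\hat G_{ij}$ at $\hat u$. Applying $u_j\partial_{u_j}$ to $e_i(I)$ gives
$$d_{ij}-(1_{i=j}-\hat u_id_{ij}/f_i)\operatorname{tr}(\hat RA_i)+\Xi_{ji}=O_P(1).$$
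Thus $\Xi_{ji}=\hat u_i(\hat G_{ij}-1_{i=j}\hat a_i^2/f_i)+O_P(1)$. With (A.8), this shows that $\hat V=\mathbf 1^\top X\mathbf 1+O_P(1)$.

Now differentiate (A.5) in $t_j$, with $B=A_i$:
$$X_{ij}=\operatorname{tr}(A_i\hat RA_j)+\sum_l\frac{\hat u_l\Xi_{lj}}{f_l}\operatorname{tr}(A_i\hat RA_l)+O_P(1).$$
By (A.6) and (A.8), this reads $X=G+GD^{-1}X+O_P(1)$. Lemma A1 then gives $\mathbf 1^\top X\mathbf 1=V+O_P(1)$. Hence $\hat V=V+O_P(1)$.

Finally, write $\Omega^{1/2}y=m+A^{1/2}\zeta$, where $\|m\|^2=\Delta$ and $\zeta$ is standard Gaussian and independent of $\hat R$. With $M=A^{1/2}\hat RA^{1/2}$, (A.6) and (A.7) give
$$T=\Delta+(\zeta^\top M\zeta-\operatorname{tr}M)+O_P(1+\Delta^{1/2}+n^{-1/2}\Delta).$$
Here $\|M\|=O_P(1)$ and $\operatorname{tr}M^2=V+O_P(1)$, with $V\to\infty$. Lyapunov's theorem, applied conditionally on $M$, proves the expansion. To obtain (2.4), pass to subsequences along which $\Delta/\sqrt{2V}$ converges in $[0,\infty]$. $\square$

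### A.3. Proof of Theorem 2.2

By Lemma A1, every sequence $\Sigma'\in\mathcal N(\Sigma)$ satisfies the assumptions and has $V'/V\to1$. So (2.4) holds uniformly over $\mathcal N(\Sigma)$ and over the means. This proves the claim about our test. We prove (2.5) in four steps.

**Step 1: two priors with an explicit likelihood ratio.** Put
$$u_i=(1-a_i/f_i)^{-1}\le1/\epsilon,\qquad b_i=u_i/f_i=(f_i-a_i)^{-1},\qquad F_i=n_i^{-1/2}\Omega^{1/2}H_i\Sigma_i^{1/2}.$$
Then $F_iF_i^\top=A_i$ and $1+b_ia_i=u_i$. For a vector $g$ of the same dimension as $y$, let
$$w_i=F_i^\top g,\qquad s_i=\|w_i\|^2,\qquad \kappa_i=\frac{u_i}{1+b_is_i},\qquad \psi(g)=\sum_i\frac{u_i^2s_i}{1+b_is_i}.$$
For $\beta\ge0$, let $P_{g,\beta}$ be the normal model with
$$\Sigma_i(g)=\Sigma_i^{1/2}(I+b_iw_iw_i^\top)^{-1}\Sigma_i^{1/2},\qquad \mu_i(g)=\sqrt{\beta/n_i}\ \kappa_i\Sigma_i^{1/2}w_i.$$
It satisfies $\mathrm H_0$ when $\beta=0$.

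Write $\eta_i=\Omega^{1/2}H_i\bar x_i$ and $\eta=\sum_iu_i\eta_i$. The density of $P_{g,\beta}$ with respect to the model with zero means and covariance matrices $\Sigma$ is
$$\prod_i(1+b_is_i)^{n_i/2}\exp\Big\{-\frac12g^\top\sum_i(u_i\hat A_i+b_i\eta_i\eta_i^\top)g+\sqrt\beta\,g^\top\eta-\frac\beta2\psi(g)\Big\}.$$
Give $g$ the prior
$$\pi_\beta(dg)\propto\exp\Big\{-\frac12g^\top A_0g+\frac\beta2\psi(g)\Big\}\prod_i(1+b_is_i)^{-n_i/2}\,dg.$$
Step 2 shows that it is proper. Let $P_\beta=\int P_{g,\beta}\,\pi_\beta(dg)$. The integral over $g$ is Gaussian, and its determinant does not depend on $\beta$. Therefore
$$\frac{dP_\beta}{dP_0}\propto e^{\beta Q/2},\qquad Q=\eta^\top\Big\{A_0+\sum_i(u_i\hat A_i+b_i\eta_i\eta_i^\top)\Big\}^{-1}\eta. \tag{A.9}$$
From now on, fix $h'>h$ and take $\beta=h'\sqrt{2/V}\asymp1/\sigma$.

**Step 2: concentration of the priors.** We have
$$(1+b_is_i)^{-n_i/2}\propto\int_{\mathbb R}\exp\big\{n_i\xi_i/2-e^{\xi_i}(s_i+f_i-a_i)/2\big\}\,d\xi_i.$$
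So $\pi_0$ is a mixture of the laws $N(0,R_\xi)$, where $R_\xi=(A_0+\sum_ie^{\xi_i}A_i)^{-1}$. The mixing density is proportional to $e^{-J(\xi)/2}$, with
$$J(\xi)=\log\det R_\xi^{-1}+\sum_i\{(f_i-a_i)(e^{\xi_i}-1)-n_i\xi_i\}.$$

By the Cauchy–Binet formula, $\det R_\xi^{-1}$ is a polynomial in the $e^{\xi_i}$ with nonnegative coefficients. Its logarithm is therefore convex, and is at least its tangent $\sum_ia_i\xi_i$ at zero. It is also at most $\operatorname{tr}(R_\xi^{-1}-I)=\sum_ia_i(e^{\xi_i}-1)$. Hence
$$\epsilon\sum_if_i(e^{\xi_i}-1-\xi_i)\le J(\xi)+\sum_i\xi_i\le\sum_if_i(e^{\xi_i}-1-\xi_i).$$
The lower bound shows that $\pi_0$ is proper. So is $\pi_\beta$, because $0\le\psi\le\sum_iu_if_i\le Cn$. The upper bound gives $\int e^{-J/2}\ge cn^{-k/2}$. Since $e^x-1-x\ge\min(x^2,|x|)/3$, we obtain
$$\mathrm P(\|\xi\|>x)\le Ce^{-cnx^2},\qquad0\le x\le1. \tag{A.10}$$

Let $\Gamma_{il}=g^\top A_iA_lg$. For $\|\xi\|\le1$ we have $\|R_\xi\|\le e$ and $\|R_\xi-I\|_F\le C\sigma\|\xi\|$. Given such a $\xi$, the means of $s_i-a_i$ and $\Gamma_{il}-G_{il}$ are $O(\sigma^2\|\xi\|)$, and their variances are $O(\sigma^2)$. Since $\sigma^2\le n$, under $\pi_0$,
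$$s_i=a_i+O_P(\sigma),\qquad\Gamma=G+O_P(\sigma). \tag{A.11}$$

We now transfer (A.11) to $\pi_\beta$. As a function of $(s_1,\dots,s_k)$, $\psi$ is concave and $C$-Lipschitz. At $s=a$ it has value $\psi_0=\sum_iu_ia_i$ and gradient $\mathbf 1$. By (A.11), $\beta(\psi-\psi_0)=O_P(1)$, so
$$\mathbb E_{\pi_0}e^{\beta(\psi-\psi_0)/2}\ge c.$$
Concavity gives $\psi-\psi_0\le g^\top Ag-\operatorname{tr}A$. On $\|\xi\|\le1$, use this bound and the moment generating function of a Gaussian quadratic form. On $\|\xi\|>1$, use $\psi\le Cn$. For large $n$,
$$\mathbb E_{\pi_0}e^{\beta(\psi-\psi_0)}\le\mathbb E\big[e^{C\beta\sigma^2\|\xi\|+C\beta^2\sigma^2}1_{\|\xi\|\le1}\big]+Ce^{C\beta n-cn}\le C.$$
The last inequality uses (A.10), $\beta\sigma^2\le C\sqrt n$ and $\beta\to0$. Thus $d\pi_\beta/d\pi_0$ is bounded in $L^2(\pi_0)$. By the Cauchy–Schwarz inequality, the set
$$\mathcal G=\big\{g:\ |s_i-a_i|\le\sigma^{3/2}\text{ and }|\Gamma_{il}-G_{il}|\le\sigma^{3/2}\text{ for all }i,l\big\}$$
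has probability tending to one under both priors.

**Step 3: the parameters on $\mathcal G$.** Uniformly on $\mathcal G$ we have $\kappa_i\to1$, since $\sigma^{3/2}/n\to0$. Hence $1+b_is_i\le2/\epsilon$ for large $n$, and $\Sigma(g)\in\mathcal N(\Sigma)$. Under $P_{g,\beta}$,
$$\mathbb E\eta_i=\sqrt\beta\,\kappa_iA_ig,\qquad \operatorname{Cov}(\eta_i)=A_i-\frac{\kappa_i}{f_i}A_igg^\top A_i. \tag{A.12}$$
The Gram matrix of the vectors $A_ig$ is $\Gamma$. The Woodbury identity and Lemma A1 therefore give
$$\Delta(\mu(g),\Sigma(g))=\beta\,\kappa^\top\{I-\Gamma\operatorname{diag}(\kappa)D^{-1}\}^{-1}\Gamma\kappa=\beta V\{1+o(1)\}=h'\sqrt{2V}\{1+o(1)\}.$$
For large $n$, these parameters belong to the alternative in (2.5). By Theorem 2.1,
$$\frac{T}{\sqrt{2V}}\xrightarrow{d}N(0,1)\ \text{ under }P_0,\qquad \frac{T}{\sqrt{2V}}\xrightarrow{d}N(h',1)\ \text{ under }P_\beta. \tag{A.13}$$

**Step 4: the likelihood ratio test is asymptotically our test.** Work under $P_{g,0}$ or $P_{g,\beta}$, along any sequence $g\in\mathcal G$. Apply (A.7) at $\Sigma(g)$ and use Lemma A1. This gives $\hat a_i=a_i+O_P(1)$, and hence $\hat u_i=u_i+O_P(1/n)$. In the positive definite order, $\hat\Omega(u)$ therefore lies between two multiples $\{1\pm O_P(1/n)\}\hat\Omega$.

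Let $R=(A_0+\sum_iu_i\hat A_i)^{-1}$ and $N_{il}=\eta_i^\top R\eta_l$. Since $y^\top\hat\Omega y=O_P(n)$,
$$\mathbf 1^\top N\mathbf 1=y^\top\hat\Omega(u)y=T+\sum_ia_i+O_P(1).$$
The same comparison gives $\|R\|=O_P(1)$ and $\operatorname{tr}\{R\operatorname{Cov}(\eta_i)\}=a_i+O_P(1)$.

The $\eta_i$ are independent of each other and of $R$. By (A.12), $\|\mathbb E\eta_i\|^2=O(\sigma)$ and $\|\operatorname{Cov}(\eta_i)\|_F\le\sigma$. Conditional means and variances then give
$$E:=N-\operatorname{diag}(a_1,\dots,a_k)=O_P(\sigma).$$
Apply the Woodbury identity to (A.9), using $b_i^{-1}=f_i-a_i$ and $u_i/b_i=f_i$:
$$Q=\sum_iu_if_i-\mathbf 1^\top D(D+E)^{-1}D\mathbf 1=\sum_i(u_i-1)f_i+\mathbf 1^\top E\mathbf 1+O_P(\sigma^2/n).$$
So $Q=c_n+T+O_P(1)$, where $c_n=\sum_i(u_i-1)f_i$ does not depend on $g$. Thus (A.13) also holds for $(Q-c_n)/\sqrt{2V}$.

Fix $\vartheta'\in(\vartheta,1)$. The size condition and $\pi_0(\mathcal G)\to1$ give $\limsup_n\mathbb E_{P_0}\phi_n\le\vartheta$. The test that rejects when $Q>c_n+z_{\vartheta'}\sqrt{2V}$ has limiting size $\vartheta'$ under $P_0$. By (A.9) and the Neyman–Pearson lemma, it is most powerful for its size. Hence
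$$\limsup_n\mathbb E_{P_\beta}\phi_n\le\Phi(-z_{\vartheta'}+h').$$
By Step 3, the infimum in (2.5) is at most $\mathbb E_{P_\beta}\phi_n+o(1)$. Letting $h'\downarrow h$ and $\vartheta'\downarrow\vartheta$ completes the proof. $\square$

### A.4. Proofs of Corollaries 2.1 and 2.2

Let $\Lambda=0$. Then $A=I$, so $G\mathbf 1=a$, $\sum_ia_i=(k-1)p$ and $a_i\le p$. The matrix $\operatorname{diag}(a)-G$ is a graph Laplacian, so $G\preceq\operatorname{diag}(a)$. Therefore
$$V=\mathbf 1^\top D(D-G)^{-1}D\mathbf 1-\operatorname{tr}D\le\sum_i\frac{a_i}{1-a_i/f_i}\le\sum_i\frac{a_i}{1-p/f_i}\le V^*.$$
The last step holds because the coefficient $(1-p/f_i)^{-1}$ is smallest at $i=k$.

The matrix $(H_1,\dots,H_{k-1})$ is invertible. So letting $\Sigma_k\to0$ gives $G\to\operatorname{diag}(p,\dots,p,0)$ and $V\to V^*$. Theorem 2.1 shows that our test has the stated uniform size and power. For the converse, apply Theorem 2.2 with any $h'>h$ along a sequence with $V/V^*\to1$, and let $h'\downarrow h$. This proves Corollary 2.1.

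For Corollary 2.2, (A.6) gives $v^\top\hat\Omega v=\{1+o_P(1)\}v^\top\Omega v$ and
$$\frac{v^\top\hat\Omega y}{(v^\top\Omega v)^{1/2}}=\frac{v^\top\Omega\delta}{(v^\top\Omega v)^{1/2}}+O_P\big(1+\sqrt{\Delta/n}\big).$$
Under $\mathrm H_0$, this implies $T^+-T=o_P(\sqrt V)$. Since $T^+\ge T$, the size and optimality claims follow.

Now suppose that $\gamma_n(v^\top\Omega\delta)^2/(v^\top\Omega v)\to\infty$. Along subsequences with $\Delta\le n$, the display gives $(T^+-T)/\sqrt V\to\infty$ in probability, while $T/\sqrt V$ is bounded below in probability. Along subsequences with $\Delta>n$, we have $\Delta/\sqrt V\to\infty$, and (2.4) applies. $\square$
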